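# Wireless Utility Maximization under Bounded Risk Aversion: Inverse SINR Decomposition and Its Minimax Convergence Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the decomposition of wireless utility maximization into user and network subproblems, for differentiable increasing utilities and link metrics that are concave after a logarithmic change of variables. The proportional fairness decomposition of Zheng and Tan was stated to converge from every initial point. We show that it can oscillate for every α-fair utility with α > 1. We keep its payments, let the network minimize a weighted sum of inverse link metrics, and average the powers geometrically. This algorithm converges to the global optimum under any number of weighted power constraints. If the relative risk aversion of the utilities lies in $[\alpha_0,\alpha_1]$ with $\alpha_0>1$, each round multiplies the optimality gap by at most $1-\min\{1,\alpha_0-1\}/\max\{1,\alpha_1-1\}$, whatever the network. Over arbitrarily large networks with log-convex standard interference functions, this ratio is exactly minimax optimal among deterministic schemes that use the same subproblem. On such networks with $L$ users, deterministic schemes that use the proportional fairness subproblem need $\Omega(\sqrt{L/\log L})$ rounds in the worst case to halve the gap. Finally, for fixed α > 1, we solve α-fair Signal-to-Interference-plus-Noise Ratio (SINR) maximization to high accuracy in randomized almost-linear time, under individual power constraints or a single weighted power constraint.**

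***Index Terms*—Network utility maximization, power control, decomposition, geometric convergence, oracle complexity.**

## I. Introduction

In a wireless network, the users know their utilities, while the network controller knows the channel gains and the power budgets. A decomposition algorithm respects this division by alternating between a calculation at each user and an optimization at the controller. Every round requires a network-wide exchange of messages, so the number of rounds matters. Since channel gains span many orders of magnitude, a useful bound on this number should not depend on them.

The decomposition through payments and proportional fairness is due to Kelly [1]. For wireline networks, Akhil and Sundaresan [2] proved its convergence when the allocations are averaged with diminishing steps. Zheng and Tan [3] carried the decomposition over to wireless networks. Their Theorem 1 states, without a rate, that the undamped iteration converges whenever the utilities and link metrics are concave in logarithmic variables. That iteration is the Frank–Wolfe method with unit step, and we show that the statement is false. Standard damping restores convergence for smooth utilities, with an $O(1/k)$ guarantee whose constant depends on the feasible region [4].

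Other algorithms update the powers directly. Interference pricing converges under individual power limits when the relative risk aversion lies in $[1,2]$ [5]. The damped fixed-point iteration in [6] allows any bounded risk aversion and is shown to converge geometrically near the optimum. Weighted sums of inverse signal-to-interference ratios were used in [7] to reach max-min fairness. We know of no earlier decomposition for general wireless utilities with a global geometric ratio that is independent of the network.

Our techniques have precedents in optimization. The multiplicative reweighting resembles the exponential method of multipliers [8]. Enclosing an objective between two rescalings of one local model is the idea behind iterative refinement [9] and the analysis of Newton's method in [10]. Geometric rates for related multiplicative updates appear in [11], [12]. Our lower bounds use the resisting oracle method of [13]. The closest lower bounds are those of [14], [15], which exclude acceleration of first-order methods under relative smoothness. Here the oracle solves a whole network subproblem, and the bound matches a geometric ratio exactly.

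We make the following contributions.

- We give a counterexample to [3, Theorem 1] for every $\alpha>1$, and an algorithm with the same payments that does converge. Its convergence is geometric for the SINR and reliability metrics with twice continuously differentiable utilities. When the risk aversion is bounded and bounded away from one, the ratio depends only on these two bounds (Theorem 1).
- For deterministic schemes on networks with log-convex standard interference functions, we show that this ratio cannot be improved (Theorem 2). In the same setting, no payment rule gives the proportional fairness subproblem a network-independent rate (Theorem 3).
- For fixed $\alpha>1$, we obtain an almost-linear-time algorithm for $\alpha$-fair SINR maximization under individual power constraints or one weighted power constraint (Theorem 4).

Sections II and III give the model and the problem. Section IV presents the decomposition and its convergence. Section V treats its optimality and its running time. Section VI works through an example, and Section VII concludes. All proofs are in the Appendix.

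Vectors and matrices are written in boldface. Inequalities, logarithms, exponentials and powers of vectors act entrywise, $\mathbf{x}\circ\mathbf{y}$ is the entrywise product, and $\mathbf{1}$ is the all-one vector. We write $\tilde{\mathbf p}=\log\mathbf p$.

## II. System Model

There are $L\ge2$ users with transmit powers $\mathbf p>\mathbf 0$. Let $\mathbf F$ be the matrix of cross gains and $\mathbf v>\mathbf 0$ the vector of noise powers, both normalized by the direct gains. The matrix $\mathbf F$ is nonnegative and irreducible, with zero diagonal. The two link metrics considered in [3] are

$$\mathsf{SINR}_l(\mathbf p)=\frac{p_l}{(\mathbf F\mathbf p+\mathbf v)_l} \tag{1}$$

and the reliability under Rayleigh fading at a threshold $\beta_l>0$,

$$\Psi_l(\mathbf p)=e^{-v_l\beta_l/p_l}\prod_{j=1}^L\Big(1+\frac{\beta_lF_{lj}p_j}{p_l}\Big)^{-1}. \tag{2}$$

We also consider the generalized SINR

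$$f_l(\mathbf p)=p_l/I_l(\mathbf p), \tag{3}$$

where $I_l$ is a *log-convex standard interference function* [16], [17]. This means that $I_l$ is positive and nondecreasing on $\mathbf p\ge\mathbf 0$, that $I_l(\lambda\mathbf p)<\lambda I_l(\mathbf p)$ for $\lambda>1$, and that $\log I_l(e^{\tilde{\mathbf p}})$ is convex.

The feasible powers form the set

$$\mathcal P=\{\mathbf p>\mathbf 0\mid \mathbf A^\top\mathbf p\le\bar{\mathbf p}\},$$

where $\bar{\mathbf p}>\mathbf 0$ and $\mathbf A$ is nonnegative with no zero row. The number of constraints is arbitrary.

## III. Utility Maximization Problem Formulation

Given positive link metrics $f_l$ and utilities $U_l$, the problem is

$$\begin{array}{ll}\text{maximize}& U(\mathbf p)=\sum_{l=1}^L U_l(f_l(\mathbf p))\\ \text{subject to}&\mathbf p\in\mathcal P.\end{array} \tag{4}$$

*Assumption 1:* For every $l$:

1. $U_l$ is continuously differentiable on $(0,\infty)$, $U_l'>0$, and $U_l(e^s)$ is concave in $s$;
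2. $\log f_l(e^{\tilde{\mathbf p}})$ is concave on $\mathbb R^L$;
3. $f_l$ is bounded on $\mathcal P$, and $f_l(\mathbf p)\to0$ along every sequence in $\mathcal P$ with $p_l\to0$.

The two concavity conditions are those of [3]. The third condition ensures that optimal solutions exist. The metrics (1)–(3) satisfy conditions 2) and 3), since their negative logarithms are sums of convex functions of $\tilde{\mathbf p}$ and each metric is at most a constant times $p_l$.

Define the convex functions

$$z_l(\tilde{\mathbf p})=-\log f_l(e^{\tilde{\mathbf p}}),\qquad \psi_l(z)=-U_l(e^{-z}).$$

Then (4) minimizes the convex function $\Phi=\sum_l\psi_l(z_l(\cdot))$ over the closed convex set $\log\mathcal P$. This set is bounded above, and each $z_l$ is bounded below on it. Moreover, $\psi_l(z_l(\tilde{\mathbf p}))\to\infty$ as $\tilde p_l\to-\infty$. Hence $\Phi$ has compact sublevel sets in $\log\mathcal P$, and an optimal $\mathbf p^\star$ exists. The optimality gap is

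$$\Delta(\mathbf p)=U(\mathbf p^\star)-U(\mathbf p).$$

Our network-independent bounds need one more condition.

*Assumption 2:* Each $U_l$ is twice continuously differentiable, and its relative risk aversion satisfies

$$1<\alpha_0\le-\frac{\sigma U_l''(\sigma)}{U_l'(\sigma)}\le\alpha_1<\infty\quad\text{for all }\sigma>0.$$

We write $b_0=\alpha_0-1$ and $b_1=\alpha_1-1$. Differentiation shows that Assumption 2 says $b_0\le\psi_l''/\psi_l'\le b_1$. It holds for the weighted $\alpha$-fair utilities [18]

$$U_l(\sigma)=\omega_l\,\frac{\sigma^{1-\alpha}}{1-\alpha},\qquad \omega_l>0,\ \alpha>1. \tag{5}$$

It also holds when users have different values of $\alpha>1$, and for finite sums of such utilities.

Our analysis uses the functions

$$E_b(d)=\int_0^d e^{by}\,dy,\qquad b\ge0,$$

so that $E_b(d)=(e^{bd}-1)/b$ for $b>0$ and $E_0(d)=d$.

*Lemma 1:* For every real $d$, $E_b(d)$ is nondecreasing in $b$, and $E_b(td)=tE_{bt}(d)$ for $t\ge0$. If $\psi'>0$ and $0\le b_0\le\psi''/\psi'\le b_1$ between $z$ and $z+d$, then

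$$\psi'(z)E_{b_0}(d)\le\psi(z+d)-\psi(z)\le\psi'(z)E_{b_1}(d). \tag{6}$$

Under Assumption 2, (6) holds for arbitrarily large $|d|$. This is what removes the channel gains from the convergence ratio.

## IV. Service Differentiation by Inverse Link Metrics

For weights $\mathbf c>\mathbf 0$ and an exponent $\tau\ge0$, consider the network subproblem

$$\begin{array}{ll}\text{minimize}&\sum_{l=1}^L c_l\,E_\tau\big(-\log f_l(\mathbf p)\big)\\ \text{subject to}&\mathbf p\in\mathcal P.\end{array} \tag{7}$$

It is convex in $\tilde{\mathbf p}$ and has a solution, by the argument in Section III. For $\tau=0$ it is the proportional fairness problem of maximizing $\sum_l c_l\log f_l$. For $\tau>0$ it minimizes $\sum_lc_lf_l^{-\tau}$. Our main choice is $\tau=1$, which for the metric (1) is the weighted sum inverse SINR minimization of [3], [7].

### A. Oscillation under Proportional Fairness

In [3, Algorithm 1], user $l$ pays

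$$w_l(k)=f_l(\mathbf p(k))\,U_l'\big(f_l(\mathbf p(k))\big), \tag{8}$$

and $\mathbf p(k+1)$ solves (7) with $\tau=0$ and $\mathbf c=\mathbf w(k)$. For logarithmic utilities the payments are constant, so one round suffices. For every larger fairness parameter the iteration can fail.

*Proposition 1:* Let $\alpha>1$ and $0<v\le2^{-\alpha/(\alpha-1)}$. Take two users with the metric (1), the utilities (5) with $\omega_l=1$, $F_{12}=F_{21}=1$, $v_1=v_2=v$, and the constraints $\mathbf p\le\mathbf 1$. Started from $\mathbf p(0)=(1,v)^\top$, Algorithm 1 of [3] does not converge, and its optimality gap stays bounded away from zero.

### B. A Geometrically Convergent Decomposition

We keep the payments (8) and change the response of the controller. Fix $\tau>0$.

---

*Algorithm 1 (Inverse Metric Decomposition):*

1) User $l$ computes the payment $w_l(k)$ in (8).

2) The controller finds a solution $\mathbf q(k)$ of (7) with the weights
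$$c_l=w_l(k)\,f_l(\mathbf p(k))^\tau.$$

3) The powers are updated by
$$\mathbf p(k+1)=\mathbf p(k)^{1-t}\circ\mathbf q(k)^{t},$$
where $t\in[0,1]$ maximizes $\sum_lU_l\big(f_l(\mathbf p(k))^{1-t}f_l(\mathbf q(k))^{t}\big)$.

---

Every iterate is feasible, because $\log\mathcal P$ is convex. The search in Step 3 is a scalar concave maximization that requires no further access to the network.

*Theorem 1:* Let Assumption 1 hold, and run Algorithm 1 with any $\tau>0$ from any $\mathbf p(0)\in\mathcal P$.

(a) The gap $\Delta(\mathbf p(k))$ is nonincreasing and tends to zero.

(b) If the metric is (1) or (2) and the utilities are twice continuously differentiable, then $\mathbf p^\star$ is unique and $\mathbf p(k)$ converges to it geometrically. The ratio may depend on the instance and on $\mathbf p(0)$.

(c) Under Assumption 2, for all $k\ge0$,

$$\Delta(\mathbf p(k+1))\le(1-\theta)\,\Delta(\mathbf p(k)),\qquad \theta=\frac{\min\{\tau,b_0\}}{\max\{\tau,b_1\}}. \tag{9}$$

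This also holds if the search in Step 3 is replaced by the fixed step $t=\min\{1,\tau/b_1\}$.

*Remark 1:* The ratio in (9) does not involve $L$, the link metrics, the power constraints or the initial point. For the utilities (5) and $\tau=1$, it equals $2-\alpha$ when $\alpha\le2$, and $(\alpha-2)/(\alpha-1)$ when $\alpha\ge2$. Part (b) covers utilities outside Assumption 2, such as $\log\log(1+\mathsf{SINR}_l)$.

For the utilities (5), the dependence on the initial gap can also be removed. Put $b=\alpha-1$. Maximizing $U$ is then equivalent to maximizing the weighted power mean

$$W(\mathbf p)=\Big(\sum_l\omega_lf_l(\mathbf p)^{-b}\Big)^{-1/b}.$$

*Corollary 1:* Let Assumption 1 hold with the utilities (5), and let $\tau=1$. Let $\mathbf p(0)$ solve (7) with $c_l=\omega_l^{1/b}$. With either step rule in Theorem 1,

$$\log\frac{W(\mathbf p^\star)}{W(\mathbf p(k))}\le\Big|1-\frac1b\Big|\,\Big(1-\min\Big\{b,\frac1b\Big\}\Big)^k\log L .$$

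For fixed $\alpha$, relative accuracy $\varepsilon$ is therefore reached in $O(\log\log L+\log(1/\varepsilon))$ rounds, for all gains, noise powers, budgets and weights.

## V. Optimality and Complexity of the Decomposition

Algorithm 1 uses only the current allocation to choose its weights. We first show that memory, extrapolation and coordination among the users cannot improve its worst case. We then bound the cost of solving the subproblems.

### A. The Minimax Convergence Ratio

*Definition 1:* A *$k$-round scheme with exponent $\tau$* is a deterministic procedure that knows $L$, all the utilities, $\mathcal P$ and $\mathbf p(0)$. In each of $k$ rounds it submits weights $\mathbf c>\mathbf 0$ and receives an exact solution of (7). At any time it may observe all link metrics at any weighted geometric mean of $\mathbf p(0)$ and the solutions received so far. It finally outputs an arbitrary $\hat{\mathbf p}\in\mathcal P$. Ties in (7) are broken by any fixed rule that depends only on the solution set.

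Algorithm 1 is such a scheme. So are the algorithm of [3] and its geometrically damped versions, with $\tau=0$.

A *common-interference network* has $\mathcal P=\{\mathbf 0<\mathbf p\le\mathbf 1\}$ and the metric (3), with the same log-convex standard interference function $I_l=I$ for all users. The interference functions that we construct are maxima of monomials, a form also used for modeling in [19].

*Theorem 2:* Let $1<\alpha_0\le\alpha_1$ and $\tau\ge0$, and suppose that $\theta$ in (9) is less than one. For every $k\ge1$ and $\varepsilon>0$, there are a number of users $L$ and utilities, each $\alpha_0$-fair or $\alpha_1$-fair, with the following property. For every $k$-round scheme with exponent $\tau$ and $\mathbf p(0)=\mathbf 1$, some common-interference network has $\Delta(\mathbf p(0))>0$ and

$$\Delta(\hat{\mathbf p})\ge\big((1-\theta)^k-\varepsilon\big)\,\Delta(\mathbf p(0)). \tag{10}$$

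If $\alpha_0<\alpha_1$ and the scheme may choose a new exponent in each round, the same statement holds with $\theta=b_0/b_1$.

Theorems 1 and 2 together determine the best relative gap that a $k$-round scheme can guarantee under Assumptions 1 and 2. It is exactly $(1-\theta)^k$ for every $k$. If the exponent is free, any fixed $\tau\in[b_0,b_1]$ is optimal.

### B. The Cost of Proportional Fairness

For $\tau=0$ we have $\theta=0$, so no fixed number of rounds guarantees a reduction of the gap by a fixed factor. The next result quantifies this in terms of $L$.

*Theorem 3:* Let all users have the utility (5) with the same $\alpha>1$ and $\omega_l=1$, and let $L$ be sufficiently large in terms of $\alpha$. Suppose that

$$1\le k<\tfrac1{64}\sqrt{L/\log L}.$$

For every $k$-round scheme with exponent $0$ and $\mathbf p(0)=\mathbf 1$, some common-interference network has $\Delta(\hat{\mathbf p})\ge\frac12\Delta(\mathbf p(0))>0$.

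On the same networks, Algorithm 1 with $\tau=1$ halves the gap in $\lceil\max\{b,1/b\}\log2\rceil$ rounds, where $b=\alpha-1$.

*Remark 2:* Theorems 2 and 3 use nonlinear interference functions and many users. They concern the general class of link metrics for which [3, Theorem 1] was stated. They do not exclude faster schemes for a fixed $L$, or for the linear interference model (1) alone.

### C. Almost-Linear Time for the SINR Metric

For the metric (1) and $\tau=1$, the objective of (7) is a sum of exponentials of differences of log-powers. Under a single weighted power constraint, this is the matrix balancing problem, for which fast algorithms are known [20]. The proof of (9) needs only a constant fraction of the optimal decrease in (7), and one minimum-cost flow computation provides it up to a negligible error.

We count arithmetic operations, rounding, exponentials and logarithms at unit cost.

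*Theorem 4:* Fix $\alpha>1$, and consider (4) with the metric (1) and the utilities (5). Suppose that one of the following holds:

- the constraints are $\mathbf p\le\bar{\mathbf p}$, and $m$ is the number of nonzero entries of $\mathbf F$;
- there is one constraint $\mathbf a^\top\mathbf p\le\bar p$ with $\mathbf a>\mathbf 0$, and $m=L^2$.

Let all nonzero data lie in $[1/\Gamma,\Gamma]$, and let $0<\varepsilon<1/2$. A randomized algorithm finds $\mathbf p\in\mathcal P$ with $\Delta(\mathbf p)\le\varepsilon|U(\mathbf p^\star)|$ in $m^{1+o(1)}\log^{O(1)}(\Gamma/\varepsilon)$ expected operations.

## VI. Numerical Example

Take the network of Proposition 1 with $\alpha=3$ and $v=1/4$, and let $C=-2U=\sum_l\mathsf{SINR}_l^{-2}$. The optimum is $\mathbf p^\star=\mathbf 1$, with $C^\star=3.125$. At $\mathbf p(0)=(1,1/4)^\top$ we have $C=25.25$. The first two rounds of the algorithm in [3] raise $C$ to about $2.5\times10^5$ and $3.7\times10^{14}$.

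For $\tau=1$ and $c_1\le c_2$, the solution of (7) is $\big(\min\{1,\sqrt{5c_1/(4c_2)}\},\,1\big)^\top$. Algorithm 1 with the fixed step $t=1/2$ gives the following iterates.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $p_1(k)$ | 1 | 0.595 | 0.758 | 0.871 | 0.933 |
| $p_2(k)$ | 0.25 | 0.500 | 0.707 | 0.841 | 0.917 |
| $C-C^\star$ | 22.125 | 1.319 | 0.501 | 0.221 | 0.104 |

The successive gap ratios are $0.06$, $0.38$, $0.44$ and $0.47$, against the bound $1/2$ in (9).

## VII. Conclusion

The proportional fairness subproblem can make the wireless decomposition oscillate. Replacing it by a weighted sum of inverse link metrics, followed by geometric averaging, restores convergence with the same payments. Under Assumption 2 the convergence ratio is independent of the network, and it is exactly minimax optimal among deterministic schemes over the link metrics of Assumption 1. We leave open the minimax ratio for the linear interference model alone and for randomized schemes.

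## Appendix

### A. Proof of Lemma 1

We have $\partial E_b(d)/\partial b=\int_0^dye^{by}\,dy\ge0$ for either sign of $d$. The scaling identity follows by substitution.

Since $b_0\le(\log\psi')'\le b_1$, the ratio $\psi'(z+y)/\psi'(z)$ lies in $[e^{b_0y},e^{b_1y}]$ for $y\ge0$ and in $[e^{b_1y},e^{b_0y}]$ for $y\le0$, whenever $y$ is between $0$ and $d$. Integrating from $0$ to $d$ gives (6) in both cases. ∎

### B. Proof of Proposition 1

Let $b=\alpha-1$, so that $v^{-b}\ge2^{b+1}$ and $v<1/2$. Suppose that $p_1=1$ and $p_2\le v$. Then $\mathsf{SINR}_1>1$ and $\mathsf{SINR}_2<v$. The payments $w_l=\mathsf{SINR}_l^{-b}$ therefore satisfy $w_2\ge2w_1$. The controller maximizes

$$\big[w_1\log p_1-w_2\log(p_1+v)\big]+\big[w_2\log p_2-w_1\log(p_2+v)\big].$$

The unique solution is $p_2=1$ and $p_1=vw_1/(w_2-w_1)\le v$. By symmetry, the two users exchange roles in every round. Every iterate has $\sum_l\mathsf{SINR}_l^{-b}>2^{b+1}$, whereas $\mathbf p=\mathbf 1$ gives $2(1+v)^b<2^{b+1}$. ∎

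### C. Proof of Theorem 1

Fix $k$, and write $\Delta_k=\Delta(\mathbf p(k))$ and

$$z_l=z_l(\tilde{\mathbf p}(k)),\qquad d_l=z_l(\log\mathbf q(k))-z_l,\qquad d_l^\star=z_l(\tilde{\mathbf p}^\star)-z_l .$$

The payment is $w_l=\psi_l'(z_l)$. Up to an additive constant, Step 2 minimizes $\sum_lw_lE_\tau(z_l(\tilde{\mathbf p})-z_l)$. Call the minimum $M=\sum_lw_lE_\tau(d_l)$.

Compare $\log\mathbf q(k)$ with the feasible point $(1-s)\tilde{\mathbf p}(k)+s\tilde{\mathbf p}^\star$. Since $z_l(\cdot)$ is convex and $E_\tau$ is increasing,

$$M\le\sum_lw_lE_\tau(sd_l^\star),\qquad s\in[0,1]. \tag{11}$$

Similarly, since $z_l(\cdot)$ is convex and $\psi_l$ is increasing, the step $t$ that is taken satisfies

$$\Delta_{k+1}-\Delta_k\le\sum_l\big[\psi_l(z_l+td_l)-\psi_l(z_l)\big]. \tag{12}$$

The search in Step 3 minimizes the right-hand side. With the search, (12) thus holds for every $t\in[0,1]$.

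*Part (c).* Take $s=\min\{1,b_0/\tau\}$ and $t=\min\{1,\tau/b_1\}$, so that $\tau s\le b_0$, $b_1t\le\tau$ and $st=\theta$. By (11) and Lemma 1,

$$M\le\sum_lw_lE_\tau(sd_l^\star)=s\sum_lw_lE_{\tau s}(d_l^\star)\le s\sum_lw_lE_{b_0}(d_l^\star)\le-s\Delta_k. \tag{13}$$

By (12) and Lemma 1,

$$\Delta_{k+1}-\Delta_k\le\sum_lw_lE_{b_1}(td_l)=t\sum_lw_lE_{b_1t}(d_l)\le t\sum_lw_lE_\tau(d_l). \tag{14}$$

The last expression is $tM\le-\theta\Delta_k$, which proves (9).

*Part (a).* Taking $t=0$ in (12) shows that $\Delta_k$ is nonincreasing. Hence all $\tilde{\mathbf p}(k)$ lie in a compact convex sublevel set $\mathcal K$ of $\Phi$. It follows that $z_l$, $d_l^\star$, $w_l$ and $1/w_l$ are bounded uniformly in $k$.

The numbers $d_l$ are uniformly bounded as well. They are bounded below because $f_l$ is bounded. They are bounded above because (11) with $s=0$ gives $\sum_lw_le^{\tau d_l}\le\sum_lw_l$.

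Convexity of $\psi_l$ gives $\sum_lw_ld_l^\star\le-\Delta_k$. A Taylor expansion in (11) then yields

$$M\le-s\Delta_k+C_1s^2\|\mathbf d^\star\|^2, \tag{15}$$

with $C_1$ independent of $k$. Also, $d_l\le E_\tau(d_l)$, and $\psi_l'$ is uniformly continuous on compact intervals. So (12) gives $\Delta_{k+1}-\Delta_k\le tM+o(t)$ as $t\to0$, uniformly in $k$.

Suppose that $\Delta_k\ge\gamma>0$ for all $k$. A small fixed $s$ in (15) gives $M\le-s\gamma/2$ for all $k$. A small fixed $t$ then shows that $\Delta_k$ drops by a fixed positive amount in every round, which is impossible.

*Part (b).* We have $\nabla^2\Phi\succeq\sum_l\psi_l'\,\nabla^2z_l$, and we claim that this sum is positive definite.

For (2), $z_l(\tilde{\mathbf p})$ is $v_l\beta_le^{-\tilde p_l}$ plus a convex function, which proves the claim. For (1), $\mathbf h^\top\nabla^2z_l\,\mathbf h$ is the variance of a random variable that equals $h_j$ with probability $F_{lj}p_j/(\mathbf F\mathbf p+\mathbf v)_l$, and equals $0$ with the remaining positive probability. It vanishes only if $h_j=0$ whenever $F_{lj}>0$. Since $\mathbf F$ has no zero column, the claim follows.

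Thus $\Phi$ is strongly convex on $\mathcal K$. The optimum is unique, and $\|\tilde{\mathbf p}(k)-\tilde{\mathbf p}^\star\|^2\le C_2\Delta_k$. The functions $z_l(\cdot)$ are Lipschitz on $\mathcal K$, so $\|\mathbf d^\star\|^2\le C_3\Delta_k$. A small fixed $s$ in (15) now gives $M\le-s\Delta_k/2$ for all $k$.

All the segments from $z_l$ to $z_l+d_l$ lie in one compact interval, on which $0\le\psi_l''/\psi_l'\le\bar b$ for some $\bar b>0$. Hence (14) holds with $\bar b$ in place of $b_1$ and $t=\min\{1,\tau/\bar b\}$. We obtain $\Delta_{k+1}\le(1-st/2)\Delta_k$, and the geometric convergence of $\mathbf p(k)$ follows. ∎

### D. Proof of Corollary 1

We keep the notation of Appendix C. Here $w_l=\omega_lf_l(\mathbf p(k))^{-b}$. Define

$$\Lambda(\mathbf y)=\log\frac{\sum_lw_le^{y_l}}{\sum_lw_l}.$$

This function is convex with $\Lambda(\mathbf 0)=0$, so $\Lambda(\lambda\mathbf y)\le\lambda\Lambda(\mathbf y)$ for $\lambda\in[0,1]$.

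Let $g_k=\log\big(W(\mathbf p^\star)/W(\mathbf p(k))\big)=-\Lambda(b\mathbf d^\star)/b$. Take $t=\min\{1,1/b\}$ and $s=bt=\min\{1,b\}$. Inequality (11) says that $\Lambda(\mathbf d)\le\Lambda(s\mathbf d^\star)$. Together with (12), this gives

$$g_{k+1}-g_k\le\frac{\Lambda(bt\mathbf d)}{b}\le t\Lambda(\mathbf d)\le t\Lambda(tb\mathbf d^\star)\le t^2\Lambda(b\mathbf d^\star)=-st\,g_k,$$

where $st=\min\{b,1/b\}$.

Finally, put $y_l=\omega_l^{1/b}/f_l(\mathbf p)$. Then $W=1/\|\mathbf y\|_b$, and $\mathbf p(0)$ minimizes $\|\mathbf y\|_1$. The ratio $\|\mathbf y\|_b/\|\mathbf y\|_1$ always lies between $1$ and $L^{1/b-1}$. Hence $g_0\le|1-1/b|\log L$. ∎

### E. Proof of Theorem 2

In the network below, the interference falls when certain hidden users lower their powers. The hidden users form a chain of $k+1$ stages, and each round exposes at most one new stage.

*1) The network.* Fix $\vartheta\in(\theta,1)$. Choose $\delta\in(0,1)$ so small that

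$$\theta\,\frac{1+\delta}{1-\delta}<\vartheta,\qquad (k+b_1/2)\,\delta<1. \tag{16}$$

Let $N$ be large in terms of $k,b_0,b_1,\vartheta,\delta$. All $o(1)$ terms refer to $N\to\infty$ and are uniform over schemes.

There are $L=(2k+1)N$ users, divided into groups $X_1,\dots,X_{k+1}$ and $Y_1,\dots,Y_k$ of size $N$. Users in the groups $X_i$ are $\alpha_0$-fair and users in the groups $Y_i$ are $\alpha_1$-fair, all with unit weight. The groups with index $i$ form *stage* $i$. The network is determined by hidden users $x_i\in X_i$ and $y_i\in Y_i$.

Write $\boldsymbol\zeta=-\log\mathbf p\ge\mathbf 0$, and put

$$m_i=\min_{l\in X_i}\zeta_l,\qquad h_0=\frac{(1-\delta)\log N}{b_0},\qquad h_1=\frac{(1-\delta)\log N}{b_1}.$$

Let $g\equiv1$ if the exponent is fixed and $\tau>b_1$. In all other cases let $g(\zeta)=\zeta/h_1$. Define $r(\boldsymbol\zeta)$ as the maximum of $\delta u_1-\delta^2\sum_{i=2}^{k+1}u_i$ subject to

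$$0\le u_i\le\min\{1,\ \zeta_{x_i}/h_0\},\qquad 1\le i\le k+1, \tag{17}$$

$$u_i-(1-\vartheta)u_{i+1}\le\vartheta\,g(\zeta_{y_i})+m_i/h_0,\qquad1\le i\le k. \tag{18}$$

Then $0\le r\le\delta$ and $r(\mathbf 0)=0$. Set $I(\mathbf p)=e^{-r(\boldsymbol\zeta)}$, so that $-\log f_l=\zeta_l-r(\boldsymbol\zeta)$.

The objective and the constraint matrix of this linear program do not depend on $N$. By duality, $r$ is the minimum of finitely many fixed nonnegative combinations of the right-hand sides. It is therefore a minimum of finitely many affine functions of $\boldsymbol\zeta$, each with nonnegative slopes whose sum is $O(1/\log N)$.

For large $N$, $I$ is thus the maximum of $e^{-\delta}$ and finitely many monomials with nonnegative exponents and degree less than one. This formula extends $I$ to all $\mathbf p\ge\mathbf 0$ as a log-convex standard interference function.

*2) One round exposes one stage.* We claim the following for $i\le k$. If $x_i$ has the largest weight $c_l$ in $X_i$ and $y_i$ has the smallest weight in $Y_i$, then every solution of (7) has $\zeta_l=0$ in all stages after $i$.

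Let $S(\boldsymbol\zeta)=\tau^{-1}\log\sum_lc_le^{\tau\zeta_l}$ for $\tau>0$, and $S(\boldsymbol\zeta)=\sum_lc_l\zeta_l/\sum_lc_l$ for $\tau=0$. In both cases,

$$\frac{\partial S}{\partial\zeta_l}=\pi_l:=\frac{c_le^{\tau\zeta_l}}{\sum_jc_je^{\tau\zeta_j}}>0 .$$

Problem (7) is equivalent to minimizing $S-r$. Any solution $\boldsymbol\zeta$, together with an optimal $\mathbf u$, therefore minimizes

$$J=S(\boldsymbol\zeta)-\delta u_1+\delta^2\sum_{j\ge2}u_j$$

subject to $\boldsymbol\zeta\ge\mathbf 0$, (17) and (18). Raising a coordinate of $\boldsymbol\zeta$ never violates a constraint.

Suppose that $u_{i+1}>0$. Lowering $u_{i+1}$ by a small $\eta>0$ reduces $J$ by $\delta^2\eta$, and can violate only the $i$th constraint in (18). That constraint must therefore be tight.

The violation is at most $\eta$. It can be repaired by adding $h_0\eta$ to every $\zeta_l$ with $l\in X_i$ and $\zeta_l=m_i$. By optimality, the $\pi_l$ of these users sum to at least $\delta^2/h_0$. By the choice of $x_i$, each of them has $\pi_l\le\pi_l/\pi_{x_i}\le e^{-\tau(\zeta_{x_i}-m_i)}$. Hence, for large $N$,

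$$\tau(\zeta_{x_i}-m_i)\le\log(Nh_0/\delta^2)\le(1+\delta)\log N .$$

Tightness of (18), together with (17), gives

$$\vartheta g(\zeta_{y_i})\le u_i-m_i/h_0\le\min\{1,(\zeta_{x_i}-m_i)/h_0\}.$$

Multiplying by $\tau/\vartheta$, we obtain

$$\tau g(\zeta_{y_i})\le\frac{1+\delta}{\vartheta(1-\delta)}\min\{\tau,b_0\}. \tag{19}$$

If $g\equiv1$, then $\min\{\tau,b_0\}=\theta\tau$. In this case (16) and (19) give $\tau<\tau$, a contradiction.

In all other cases, including that of varying exponents, $\min\{\tau,b_0\}\le\theta b_1$. Then (16) and (19) give $\tau\zeta_{y_i}<b_1h_1=(1-\delta)\log N$. By the choice of $y_i$,

$$\pi_{y_i}\le e^{\tau\zeta_{y_i}}/N\le N^{-\delta}.$$

However, the violation can also be repaired by adding $h_1\eta/\vartheta$ to $\zeta_{y_i}$. Optimality thus requires $\pi_{y_i}\ge\vartheta\delta^2/h_1$, which is false for large $N$.

So $u_{i+1}=0$. Setting $\mathbf u$ and $\boldsymbol\zeta$ to zero in all stages after $i$ now preserves feasibility. It strictly lowers $J$ unless these coordinates are already zero. This proves the claim.

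*3) The adversary.* In round $i$, after seeing the weights, choose $x_i$ and $y_i$ as in the claim. Let $Z_i$ be the set of $\boldsymbol\zeta\ge\mathbf 0$ that vanish after stage $i$. On $Z_i$, (17) forces $u_j=0$ for $j>i$. The restriction of $r$ to $Z_i$ therefore depends only on the hidden users already chosen.

By the claim, the solution set in round $i$ is the set of minimizers of $S-r$ on $Z_i$, whatever the later choices. All points that the scheme can observe before round $i+1$ also lie in $Z_i$. Thus the answers are consistent with every completion of the network.

When the scheme outputs $\hat{\boldsymbol\zeta}=-\log\hat{\mathbf p}$, choose $x_{k+1}$ to minimize $\hat\zeta_l$ over $X_{k+1}$.

*4) The gap.* Let $b(l)\in\{b_0,b_1\}$ be the parameter of user $l$, and put

$$G(\boldsymbol\zeta)=\frac{U(\mathbf p)-U(\mathbf 1)}{L}=-\frac1L\sum_lE_{b(l)}(\zeta_l-r),\qquad T(\boldsymbol\zeta)=\frac1L\sum_lE_{b(l)}(\zeta_l).$$

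We have $E_b(\zeta-r)=E_b(-r)+e^{-br}E_b(\zeta)$ and $-r\le E_b(-r)\le-r+br^2/2$. Since $0\le r\le\delta$,

$$r-b_1\delta^2/2-T\le G\le r-e^{-b_1\delta}T. \tag{20}$$

First take $\zeta_{x_i}=h_0$ and $\zeta_{y_i}=h_1$ for all hidden users, and $\zeta_l=0$ otherwise. Then $\mathbf u=\mathbf 1$ is feasible, and $T\le N^{-\delta}/b_0$. The maximum $G^\star$ of $G$ therefore satisfies

$$G^\star\ge\delta\big(1-(k+b_1/2)\delta\big)-o(1)>0. \tag{21}$$

Now consider the output. Its relative gap is $\Delta(\hat{\mathbf p})/\Delta(\mathbf 1)=1-G(\hat{\boldsymbol\zeta})/G^\star$, so we may assume $G(\hat{\boldsymbol\zeta})>0$. Then (20) gives $\sum_lE_{b(l)}(\hat\zeta_l)\le C_4N$, where $C_4=(2k+1)\delta e^{b_1\delta}$.

Since $E_b(\zeta)\ge\zeta\ge0$, every $m_i$ is at most $C_4$. In particular, $u_{k+1}\le\hat\zeta_{x_{k+1}}/h_0=o(1)$. Also $e^{b_1\hat\zeta_{y_i}}\le1+b_1C_4N$, so $g(\hat\zeta_{y_i})\le1/(1-\delta)+o(1)$. Summing (18) with the multipliers $(1-\vartheta)^{i-1}$ gives

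$$u_1\le\frac{1-(1-\vartheta)^k}{1-\delta}+o(1).$$

Using $G\le r\le\delta u_1$ at an optimal $\mathbf u$, together with (21), we conclude that

$$\frac{\Delta(\hat{\mathbf p})}{\Delta(\mathbf 1)}\ge1-\frac{1-(1-\vartheta)^k}{(1-\delta)\big(1-(k+b_1/2)\delta\big)}-o(1).$$

Choose $\vartheta$ close to $\theta$, then $\delta$ small, and then $N$ large. This gives (10). ∎

### F. Proof of Theorem 3

We use $\boldsymbol\zeta$, $G$ and $T$ as in Appendix E, with $b_0=b_1=b=\alpha-1$. Here $o(1)$ refers to $L\to\infty$. Put $n=16k$, $\delta=1/(4b)$, $h=\delta\log L$ and $\lambda_i=\delta\,(1-i/(8n))$. For distinct hidden users $y_1,\dots,y_n$, let $I=e^{-r}$ with

$$r(\boldsymbol\zeta)=\max\Big\{\sum_{i=1}^n\lambda_iu_i\ \Big|\ 0\le u_i\le\frac{\zeta_{y_i}}{nh},\ \sum_iu_i\le1\Big\}.$$

By duality, $r$ is the minimum over $\lambda\in\{0,\lambda_1,\dots,\lambda_n\}$ of the affine functions

$$\lambda+\sum_i\max\{\lambda_i-\lambda,0\}\,\frac{\zeta_{y_i}}{nh}.$$

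Their slopes are nonnegative and sum to at most $1/\log L<1$. As before, $I$ is a log-convex standard interference function, $r(\mathbf 0)=0$, $0\le r\le\delta$, and (20) holds.

In round $i\le k$, normalize the weights to sum to one. Let $y_i$ have the smallest weight among the users not yet chosen, so that $c_{y_i}\le2/L$. The subproblem minimizes $\mathbf c^\top\boldsymbol\zeta-\sum_j\lambda_ju_j$ over feasible pairs $(\boldsymbol\zeta,\mathbf u)$.

Suppose that a minimizer has $u_j>0$ for some $j>i$. Move a small amount $\eta$ from $u_j$ to $u_i$, and raise $\zeta_{y_i}$ by $nh\eta$. This gains at least $\delta\eta/(8n)$ and costs at most $2nh\eta/L$. The gain is larger, because $L>16n^2\log L$ by the bound on $k$. Hence $u_j=0$ for all $j>i$, and every solution $\boldsymbol\zeta$ is supported on $\{y_1,\dots,y_i\}$. As in Appendix E, the answers do not depend on later choices.

After seeing the output, let $y_{k+1},\dots,y_n$ be the remaining users with the smallest values of $\hat\zeta_l$.

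The point with $\zeta_{y_i}=h$ for all $i$, and zeros elsewhere, has $r\ge7\delta/8$ and $T\le nL^{-3/4}/b=o(1)$. By (20), $G^\star\ge3\delta/4-o(1)$.

For the output we may again assume $G(\hat{\boldsymbol\zeta})>0$, so that $T(\hat{\boldsymbol\zeta})\le\delta e^{1/4}$. Then $e^{b\hat\zeta_l}\le1+e^{1/4}L/4\le L$ for every $l$. Thus $\hat\zeta_l\le4h$, and $\sum_{i\le k}u_i\le4k/n=1/4$. The last $n-k$ hidden users have an average $\hat\zeta_l$ of at most $LT/(L-k)=O(1)$, so $\sum_{i>k}u_i=O(1/h)=o(1)$.

Therefore $G(\hat{\boldsymbol\zeta})\le\delta/4+o(1)$, and the relative gap is at least $2/3-o(1)$. ∎

### G. Proof of Theorem 4

We use two results on graphs with $m'$ arcs and integer data of at most $K$ bits. An exact minimum-cost flow can be found with high probability in $(m')^{1+o(1)}K^{O(1)}$ time [21]. Single-source shortest paths with possibly negative lengths and no negative cycle can be found within the same bound [22].

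Let $b=\alpha-1$, $C=-bU>0$, $C^\star=C(\mathbf p^\star)$ and $K=\log(L\Gamma/\varepsilon)$. Let $s=\min\{1,b\}$, $t=\min\{1,1/b\}$ and $\theta=st$. Implied constants depend on $\alpha$. The goal is $C(\mathbf p)\le(1+\varepsilon)C^\star$.

*1) Range of the iterates.* Start from $\bar{\mathbf p}$, or from $(\bar p/\mathbf 1^\top\mathbf a)\mathbf 1$ in the case of one constraint. Accept a step only if it lowers $C$. We have $C(\mathbf p(0))\le e^{O(K)}$. On $\mathcal P$ we also have $p_l\le\Gamma^2$ and $C(\mathbf p)\ge\omega_l(v_l/p_l)^b$. Hence $C^\star\ge e^{-O(K)}$, and $\mathbf p^\star$ and all iterates satisfy $\|\tilde{\mathbf p}\|_\infty\le D$ for a power of two $D$ with $1\le D=O(K)$.

With one constraint, scaling up the powers improves every SINR, so we may restrict to $\mathbf a^\top\mathbf p=\bar p$. There $\mathsf{SINR}_l=p_l/(\mathbf B\mathbf p)_l$, where $\mathbf B=\mathbf F+\mathbf v\mathbf a^\top/\bar p$ as in [3]. We work with this scale-invariant metric without constraints, and rescale after each step.

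*2) The subproblem.* At an iterate $\mathbf p$, the payments sum to $C=C(\mathbf p)$. For a candidate $\mathbf q=\mathbf p\circ e^{\mathbf h}$, put

$$Q(\mathbf h)=\sum_l\frac{w_l}{C}\Big(\frac{f_l(\mathbf p)}{f_l(\mathbf q)}-1\Big)=\sum_{(l,j)}\kappa_{lj}E_1(h_j-h_l).$$

There are $O(m)$ terms, with nonnegative coefficients $\kappa_{lj}$ that sum to one. Under individual constraints, the noise terms use an extra index $j=0$ with $h_0=0$, and feasibility means $h_l-h_0\le\log(\bar p_l/p_l)$.

By the argument for (11) and (13), the feasible vector $\mathbf h^\circ=s(\tilde{\mathbf p}^\star-\tilde{\mathbf p})$ satisfies

$$Q(\mathbf h^\circ)\le-\frac{s\,(C-C^\star)}{bC}. \tag{22}$$

Inequality (14) does not use the optimality of $\mathbf q(k)$. For every feasible $\mathbf h$ it gives

$$C(\mathbf p\circ e^{t\mathbf h})-C\le btC\,Q(\mathbf h). \tag{23}$$

*3) Discretization.* Let $\eta<1$ be a power of two. Let $\hat E$ be the piecewise linear interpolant of $E_1$ at $0,\pm\eta,\pm2\eta,\pm4\eta,\dots,\pm4D$. On $[-4D,4D]$,

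$$E_1(y)\le\hat E(y)\le\tfrac12E_1(2y)+\eta^2. \tag{24}$$

The first inequality is convexity. For the second, suppose $|y|\ge\eta$, and take a breakpoint $y'$ between $y$ and $2y$. Convexity gives $\hat E(y)\le(y/y')E_1(y')\le E_1(2y)/2$. If $|y|<\eta$, then $\hat E(y)\le y+\eta^2$ and $y\le E_1(2y)/2$.

We now modify the problem of minimizing $Q$ as follows:

- Replace $E_1$ by $\hat E$, and require $|h_j-h_l|\le4D$ in every term.
- Round the bounds $\log(\bar p_l/p_l)$, if present, down to multiples of $\eta$.
- Round the slopes of each $\kappa_{lj}\hat E$ down to multiples of $\eta/m$, keeping the value zero at the origin. This preserves convexity and changes the objective by $O(D\eta)$.

The vector $\mathbf h^\circ/2-\eta\mathbf 1$, with $h_0$ kept at zero, is feasible for the modified problem. The slopes of $\hat E$ are at most $e^{4D}$. By (24), a minimizer $\mathbf h$ of the modified problem therefore satisfies

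$$Q(\mathbf h)\le\tfrac12Q(\mathbf h^\circ)+\eta\,e^{O(D)}.$$

Choose $\eta=e^{-O(K)}$ so that the last term is at most $\theta\varepsilon/(8b)$. While $C>(1+\varepsilon)C^\star$, we have $\varepsilon C\le2(C-C^\star)$. Then (22) and (23) give

$$C(\mathbf p\circ e^{t\mathbf h})-C^\star\le\Big(1-\frac\theta2\Big)(C-C^\star)+\frac{\theta\varepsilon C}{8}\le\Big(1-\frac\theta4\Big)(C-C^\star).$$

Hence $O(K)$ rounds suffice.

*4) Cost of a round.* The modified problem minimizes a sum of convex piecewise linear functions of potential differences, subject to bounds on such differences. It is the linear programming dual of a minimum-cost flow problem [23].

Explicitly, write each term as a linear function plus hinge functions $\lambda\max\{y-y',0\}=\max_{0\le\varphi\le\lambda}\varphi\,(y-y')$. Each hinge gives an arc with flow $\varphi$, capacity $\lambda$ and cost $y'$. The linear parts give the demands. The bounds give uncapacitated arcs, which may be assigned a capacity exceeding the sum of all absolute demands and finite capacities.

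There are $O(mK)$ arcs, and after scaling all data are integers of $O(K)$ bits. We compute an optimal flow by [21], and optimal potentials $\mathbf h$ by one shortest-path computation in the residual graph [22]. Complementary slackness verifies the result, so a failed run can be repeated. Each round thus takes $m^{1+o(1)}K^{O(1)}$ expected operations. Since $m\ge L$, the theorem follows. ∎

## References

[1] F. P. Kelly, "Charging and rate control for elastic traffic," *Euro. Trans. Telecommun.*, vol. 8, pp. 33–37, 1997.

[2] P. T. Akhil and R. Sundaresan, "Network utility maximization revisited: three issues and their resolution," arXiv:1609.03194.

[3] L. Zheng and C. W. Tan, "Optimal algorithms in wireless utility maximization: proportional fairness decomposition and nonlinear Perron-Frobenius theory framework," *IEEE Trans. Wireless Commun.*, vol. 13, no. 4, 2014.

[4] M. Jaggi, "Revisiting Frank-Wolfe: projection-free sparse convex optimization," in *Proc. 2013 ICML*.

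[5] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[6] E. Karamad, R. S. Adve, and J. Chow, "Power control and interference management in dense wireless networks," arXiv:1211.2487.

[7] H. Boche and M. Schubert, "Resource allocation in multiantenna systems: achieving max-min fairness by optimizing a sum of inverse SIR," *IEEE Trans. Signal Process.*, vol. 54, no. 6, 2006.

[8] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Math. Program.*, vol. 60, 1993.

[9] D. Adil, R. Kyng, R. Peng, and S. Sachdeva, "Iterative refinement for $\ell_p$-norm regression," in *Proc. 2019 ACM-SIAM SODA*.

[10] S. P. Karimireddy, S. U. Stich, and M. Jaggi, "Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients," arXiv:1806.00413.

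[11] Y. K. Cheung, R. Cole, and Y. Tao, "Dynamics of distributed updating in Fisher markets," arXiv:1806.04746.

[12] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework," arXiv:2610.16335.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Math. Program.*, vol. 194, 2022.

[15] J. M. Aguirre and D. M. Ostrovskii, "Entropy-smooth convex optimization cannot be accelerated," arXiv:2607.27476.

[16] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[17] H. Boche and M. Schubert, "A calculus for log-convex interference functions," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008.

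[18] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, no. 5, 2000.

[19] C. W. Tan and S. Chen, "DIFFRACT: neuralized utility maximization for wireless networks by differentiable programming," arXiv:2606.07114.

[20] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," in *Proc. 2017 IEEE FOCS*.

[21] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," in *Proc. 2022 IEEE FOCS*.

[22] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen, "Negative-weight single-source shortest paths in near-linear time," in *Proc. 2022 IEEE FOCS*.

[23] R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin, "Solving the convex cost integer dual network flow problem," *Management Science*, vol. 49, no. 7, 2003.
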